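# The stochastic triangle inequality makes transitive preferences efficiently learnable from random duels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of estimating all pairwise win probabilities among $K$ arms from $T$ duels between independent, uniformly random pairs. Under strong stochastic transitivity the optimal mean squared error is about $K/T$ for $K\le T\le K^2$. The best published polynomial-time guarantee is about $(K/T)^{5/6}$, and a computational gap has been conjectured. We show that there is no such gap when the preferences also satisfy the stochastic triangle inequality, the second axiom of the original dueling bandits model. Under these two axioms, our randomized polynomial-time estimator attains the minimax rate for all $K$ and $T$, up to a factor polylogarithmic in $K$.

*Keywords:* Pairwise comparisons, Dueling bandits, Stochastic transitivity, Statistical–computational gaps

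## 1. Introduction

The dueling bandits model of Yue, Broder, Kleinberg and Joachims [16] describes noisy preferences without a parametric formula. It rests on two axioms. Strong stochastic transitivity (SST) says that a better arm does at least as well against every opponent. The stochastic triangle inequality (STI) says that winning margins are subadditive. Under these axioms, finding the best of $K$ arms has a cost linear in $K$, although there are about $K^2/2$ unknown probabilities.

We ask whether the entire model can be learned at linear cost. Consider a search engine that has logged comparisons between random pairs of retrieval functions. Its operators may want to know, for every pair, what fraction of users prefer one to the other, even though most pairs were never compared. In the Bradley–Terry model with bounded scores, $T$ duels give mean squared error of order $K/T$. One would like the same guarantee from the axioms alone.

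With unlimited computation this is possible under SST when $T\le K^2$, up to logarithmic factors [13,9]. The known optimal estimators, however, search over all $K!$ orderings. A decade of work on efficient methods has reached $(K/T)^{5/6}$ [12], and it has been conjectured that the optimal rate is out of their reach [9,8,5]. That work does not use the triangle inequality. The axiom has also faded from the bandit literature, since optimal regret can be achieved without it [6].

Our main result (Theorem 1) is that **under SST and STI, uniformly random duels suffice to attain the minimax rate in polynomial time, up to logarithmic factors**. The second axiom does not change the polynomial order of that rate (Theorem 2), so what it contributes is computational. It also has to hold in a fairly exact form: extending our result to the relaxed inequality of [16], for any fixed relaxation factor above 1, would refute the conjecture for SST (Proposition 1). Our logarithmic factors are large, and we make no claim of practicality.

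The idea is as follows. Take a group of $a$ arms that have not yet been told apart. The difficult case is that a small minority of them does better against an unknown set of opponents. By the triangle inequality, this minority must also beat the rest of its own group, so its advantage has to be very small to have gone unnoticed. A very small advantage matters only if many arms share it, roughly $a^{3/4}$ of them in the basic case. We show that this is enough to expose the minority by repeatedly tensoring and compressing its score vectors.

## 2. Related work

Rates in this section refer to about $K^2$ duels and omit logarithms. Chatterjee [1] first gave a consistent estimator under SST. Shah et al. [13] showed that the minimax mean squared error is $K^{-1}$ and achieved $K^{-1/2}$ efficiently. The efficient rate was improved to $K^{-3/4}$ by Mao et al. [9], to $K^{-5/6+o(1)}$ by Liu and Moitra [8], and to $K^{-5/6}$ by Pilliat et al. [12]. We know of no better published guarantee under SST and STI together.

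Optimal efficient estimators are known in several other cases: parametric models with a known link [13], noisy sorting with a constant margin [10], bi-isotonic matrices with one of the two orders known [11], and matrices taking a bounded number of values [5]. None of these covers the model of [16]. Falahatgar et al. [4] estimate all win probabilities under SST and STI, but with adaptively chosen duels and in the maximum norm.

We borrow several techniques. Refining a certified partial order, and using neighboring groups to locate informative opponents, come from [8,12,5]. Compressing tensor powers one factor at a time is due to Liu and Li [7], who used it to cluster mixtures. Our version must tolerate arbitrary outliers, use only second moments, and meet a specific sample bound. The last step is standard wavelet thresholding [3,2].

## 3. The estimation problem

Arm $i$ beats arm $j$ with probability $P_{ij}=1/2+\epsilon_{i,j}$, where $\epsilon_{j,i}=-\epsilon_{i,j}$. We observe $T$ independent duels, each between a uniformly random pair in $\{1,\dots,K\}^2$. Pairs may repeat. The **risk** of an estimate $\hat P$ is $K^{-2}\,\mathbf E\|\hat P-P\|_F^2$. Define

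$$\psi(K,T)=\min\Big\{1,\ \frac KT+\frac1{\sqrt T},\ \frac{K^2}{T}\Big\}.$$

### 3.1. Modeling assumptions

In the analysis, arms are indexed from strongest to weakest, with ties allowed. The algorithm does not know this order. For $i\le j\le k$ we have $\epsilon_{i,j}\ge0$, and the two axioms are

$$\text{(SST)}\quad \epsilon_{i,k}\ge\max\{\epsilon_{i,j},\epsilon_{j,k}\},\qquad\qquad \text{(STI)}\quad\epsilon_{i,k}\le\epsilon_{i,j}+\epsilon_{j,k}.$$

SST says that $P_{ij}$ is nonincreasing in $i$ and nondecreasing in $j$. Both axioms hold for utility models with any symmetric S-shaped link [16, Lemma 11]. They are preserved by mixing populations that share an order.

We use STI only through the following condition, with a parameter $\Lambda\ge2$:

$$P_{ij}-P_{i'j}\le\Lambda\,\epsilon_{i,i'}\qquad\text{for all } i\le i' \text{ and all } j. \tag{1}$$

The two axioms imply (1) with $\Lambda=2$. If $j$ lies outside $[i,i']$, the left side is at most $\epsilon_{i,i'}$ by STI. Otherwise it equals $\epsilon_{i,j}+\epsilon_{j,i'}$, which is at most $2\epsilon_{i,i'}$ by SST.

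## 4. Algorithm and main results

**Theorem 1.** *There is a randomized estimator, running in time polynomial in $K$ and $T$, whose risk on every matrix satisfying SST and STI is*

$$\mathcal O\big(\psi(K,T)\log^{400}K\big).$$

*More generally, under SST and (1) its risk is $\mathcal O(\Lambda^{1/3}\psi(K,T)\log^{400}K)$. The estimator does not need to know $\Lambda$.*

**Theorem 2.** *For all $K\ge2$ and $T\ge1$, every estimator has risk $\Omega(\psi(K,T))$ on some matrix satisfying SST and STI.*

**Reductions.** If $T<K$, any estimate in $[0,1]$ suffices for Theorem 1. If $T>K^4$ or $K$ is bounded, rescaled and truncated win counts suffice, since their risk is at most $K^2/T$. We can make $K$ a power of two by adding simulated arms that tie with each other and always lose to real arms. This preserves SST and (1). So assume that $K$ is a large power of two and $K\le T\le K^4$. Put $L=\lceil C_0\log K\rceil$ for a large absolute constant $C_0$.

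Split the data into $L^{333}$ **batches** of independent Poisson sizes with mean $K^2/\sigma^2$, where

$$\sigma^2=2L^{333}K^2/T,\qquad\text{so that } \sigma\ge1/K.$$

In a batch, the numbers of duels $(i,j)$ won by $i$ are independent Poisson variables with means $P_{ij}/\sigma^2$. Each step below uses fresh batches, except that steps performed in parallel share them.

**Terminology.** To **estimate** the sum of $P$ over a set of $s$ pairs, multiply their win count by $\sigma^2$ and truncate at $s$. Let $\tau(s)=3\sigma\sqrt{Ls}$.

To **test** a set $S$ of arms is to estimate $P_i(S)=\sum_{j\in S}P_{ij}$ for every $i$. We call these estimates **scores**. Arm $i$ is **certified** above $i'$ if its score on some test $S$ exceeds that of $i'$ by more than $2\tau(|S|)$.

In round $t$ the algorithm holds a ranking $\pi_t$, which puts arm $i$ in position $\pi_t(i)$. For a power of two $\omega$, its **blocks** are

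$$W^\omega_l=\{i:(l-1)\omega<\pi_t(i)\le l\omega\}.$$

The index $l$ is **clean** if, at the start of the round, every arm in blocks up to $l-13$ is certified above every arm in blocks from $l+13$ on. For block sizes $a$ and $\omega$, the **envelope** is

$$e(g,l)=\big(\text{mean of } P \text{ on } W^a_{g-13}\times W^\omega_{l+13}\big)-\big(\text{mean of } P \text{ on } W^a_{g+13}\times W^\omega_{l-13}\big).$$

If a block in the first mean does not exist, that mean is defined as 1. If a block in the second does not exist, that mean is defined as 0.

> **Algorithm 1.** Rank then smooth.
>
> 1. Choose $\pi_0$ arbitrarily and set $t^*=2\log_2K+1$.
> 2. For $t=0,\dots,t^*-1$, do the following in parallel for all powers of two $a,\omega,1/h\in[1,K]$ and all $g\le K/a$:
>    - Let $G_0$ be the union of the blocks $W^a_{g-12},\dots,W^a_{g+12}$. Test $G_0$.
>    - Let $\mathcal W$ consist of the blocks $W^\omega_l$ such that $l$ is clean and the estimate of $e(g,l)$ is at least $3h/4$.
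>    - If $\mathcal W\neq\emptyset$, run Filter$(G_0,\mathcal W,i_0)$ for every incumbent $i_0\in G_0$, in parallel.
>
>    End the round by choosing a ranking $\pi_{t+1}$ that respects all certified relations.
> 3. Set $\pi=\pi_{t^*}$, arrange the arms by $\pi$, and smooth as in Section 10.

Given $\mathcal W$ with $D$ blocks, associate with arm $i$ the vector

$$x_i=\Big(\frac{P_i(W)}{\sigma\sqrt\omega}\Big)_{W\in\mathcal W}\in\mathbb R^D.$$

By SST these vectors form a **chain**: $x_1\ge x_2\ge\cdots$ in every coordinate. Row $i$ of a batch gives an unbiased copy of $x_i$ whose covariance is at most the identity.

A **draw** from a set $G$ at scale $\rho$ picks a uniform pair $(i,i')\in G^2$ and sets $X=(x_i-x_{i'})/\rho$. Unused rows then supply independent unbiased copies of $X$, with covariance at most $\nu=2/\rho^2$ times the identity.

> **Algorithm 2.** Filter$(G_0,\mathcal W,i_0)$. Set $G=G_0$ and repeat $L^{25}$ times:
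>
> 1. Run Amplify (Section 6) on draws from $G$, with sample size $n=|G|L^{300}$. Do so in parallel for all powers of two $K^{-2}\le p\le\beta\le1$ and all scales $\rho\in[1,K^2]$ that are powers of $1+L^{-5}/2$.
> 2. For each output vector $u$ and each $l\le D$, test the union of the $l$ blocks on which $|u|$ is largest.
> 3. Remove from $G$ every arm whose score on one of these tests $S$ differs from the incumbent's by more than $(L+2)\tau(|S|)$.

An execution makes a **mistake** if it runs out of data, if an estimate of a sum over $s$ pairs is off by more than $\tau(s)$, or if a run of Amplify meets the hypotheses of Lemma 7 but not its conclusion. If the algorithm cannot continue, it outputs the constant matrix $1/2$.

**Analysis approach.** We first bound the probability of a mistake. We then show that the final ranking barely changes the matrix, and that this is enough for estimation. The three steps are proved in Sections 7, 9 and 10. Write

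$$\mathrm{loss}(\pi)=\sum_{i,j}\big(P_{ij}-P_{\pi(i)\pi(j)}\big)^2,\qquad \bar\sigma=\sigma^2+\sigma.$$

**Lemma 1.** *Algorithm 1 runs in polynomial time and makes a mistake with probability at most $K^{-10}$.*

**Lemma 2.** *Under SST and (1), a mistake-free execution has $\mathrm{loss}(\pi)=\mathcal O(\Lambda^{1/3}L^{55}K\bar\sigma)$.*

**Lemma 3.** *Under SST, a mistake-free execution has $\|\hat P-P\|_F^2=\mathcal O(\mathrm{loss}(\pi)+L^2K\sigma)$.*

These lemmas imply Theorem 1, because $\bar\sigma/K=\mathcal O\big(L^{333}(K/T+T^{-1/2})\big)$.

## 5. Tests and envelopes

Throughout this section the execution is mistake-free. Define

$$d_t(i,i')=\max_S\frac{|P_i(S)-P_{i'}(S)|}{\tau(|S|)},$$

where $S$ ranges over the tests made before round $t$, and $d_0=0$. This pseudometric is nondecreasing in $t$. By SST it does not decrease when the interval $[i,i']$ is enlarged. Certified relations agree with the true order. If $i<i'$ and $d_t(i,i')>4$, then $i$ is certified above $i'$.

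**Lemma 4.** *For every $i$, $d_t(i,\pi_t(i))\le4$.*

**Proof.** Suppose $x=\pi_t(i)>i$; the other case is symmetric. Arm $i$ occupies one of the positions $x,\dots,K$, so some arm $j\ge x$ has a position before $x$. Then $i$ is not certified above $j$, and so $d_t(i,x)\le d_t(i,j)\le4$. □

Call arm $j$ **$b$-sharp** in round $t$ if $d_t(j,j')>8$ whenever $|j-j'|\ge4b$. A $b$-sharp arm is $\omega$-sharp for all $\omega\ge b$.

**Lemma 5.** *Let $C$ be an interval of at most $4\omega$ arms with $\omega$-sharp endpoints, and let $W_l^\omega$ contain an arm of $C$. Then all arms in blocks up to $l-13$ precede $C$ in the true order, all arms in blocks from $l+13$ on follow $C$, and $l$ is clean.*

**Proof.** Let $C=[j_1,j_2]$. If $\pi_t(i)\le j_1-4\omega$, then $d_t(\pi_t(i),j_1)>8$. By Lemma 4, this forces $i<j_1$ and $d_t(i,j_1)>4$. The symmetric statement holds for positions from $j_2+4\omega$ on.

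The arms of $C$ therefore lie in the remaining range, which has fewer than $12\omega$ positions. Blocks at distance 13 or more from $l$ miss this range. Two arms on opposite sides of it are at distance more than 4, so their order is certified. □

**Lemma 6.** *If $g$ and $l$ are clean, then $e(g,l)\ge0$. The sum of $e(g,l)$ over all clean $g$ and $l$ is at most $52(K/a+K/\omega)$.*

**Proof.** The first claim follows from SST. For the second, list the clean row indices and the clean column indices. Link $(g,l)$ to $(g',l')$, where $g'$ comes 52 places after $g$ in its list and $l'$ comes 52 places before $l$.

The clean index halfway between $g$ and $g'$ shows that $W^a_{g+13}$ precedes $W^a_{g'-13}$ in the true order. Likewise $W^\omega_{l'+13}$ precedes $W^\omega_{l-13}$. So the second mean in $e(g,l)$ is at least the first mean in $e(g',l')$. Along each maximal path of links, the envelopes therefore sum to at most 1. There are at most $52(K/a+K/\omega)$ such paths. □

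## 6. Amplification

In this section each draw hides a fresh random vector $X\in\mathbb R^D$, with $D\le K$. Given the draw, we see i.i.d. copies $Y_1,Y_2,\dots$ with mean $X$ and covariance at most $\nu I$. The goal is to find the direction of a rare cluster of long vectors. Tensor powers suppress the shorter vectors, and compression keeps the dimension small.

The procedure holds a linear map $A:(\mathbb R^D)^{\otimes j}\to\mathbb R^N$ with orthonormal rows. For one draw, put

$$Z=A(Y_1\otimes\cdots\otimes Y_j),\qquad R^2=L^9(1+N\nu),\qquad \xi=Z\,\mathbf 1\{\|Z\|\le R\}.$$

Let $\xi'$ be formed in the same way from $j$ further copies of the same draw. Set $\theta=pL^{-27}$.

> **Algorithm 3.** Amplify$(p,\beta,\nu,n)$. A **compression** has three steps.
>
> 1. Average $\xi\xi^\top$ over $n$ draws. Keep the eigenvectors with eigenvalue above $2\beta$, and let $\Pi$ project onto their orthogonal complement.
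> 2. Average $\Pi\xi\xi'^\top\Pi$ over $n$ new draws and symmetrize. Keep the eigenvectors with eigenvalue above $2\theta$.
> 3. Compose $A$ with the coordinate map onto the span of all kept vectors.
>
> Start from the identity on $\mathbb R^D$ and compress $L$ times to obtain $A_1$. For $j=2,\dots,L^2$, start from $A_{j-1}\otimes A_1$ and compress $L$ times to obtain $A_j=B_j(A_{j-1}\otimes A_1)$. Abandon the run if $N$ exceeds $K^5$.
>
> View each row of $B_{L^2}$ as a matrix $U$ whose columns are indexed by the output of $A_1$. Output the nonzero rows of all the matrices $UA_1$, normalized to unit length.

Only $A_1$ and the $B_j$ are stored. They suffice to evaluate $A$ on product tensors in polynomial time.

**Lemma 7.** *Let $K^{-2}\le p\le\beta\le1$ and $q=\beta/p$. Suppose the draws can be labeled heavy or light so that*

$$\Pr(\text{heavy})\le p,\qquad \|X\|\le1-1/L\ \text{ on light draws},\qquad \mathbf E\big[\|X\|^2;\text{light}\big]\le\beta.$$

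*Suppose also that*

$$\nu\le\beta L^{-37},\qquad n\ge L^{105}\big(q/p+q^4+D\nu/p^2\big).$$

*Call $\mathcal C\subset\mathbb R^D$ a cluster if its diameter is at most $L^{-5}$, its points have norms in $[1-L^{-5},1]$, and $\Pr(X\in\mathcal C)\ge pL^{-22}$. With probability at least $1-e^{-L/2}$, for every point $v$ of every cluster there is an output $u$ with $|\langle u,v\rangle|\ge L^{-20}$.*

**Proof.** We use the matrix Bernstein inequality [14]. Suppose that $n$ i.i.d. $N\times N$ matrices $V$ satisfy $\|V\|\le b$ and $\|\mathbf EVV^\top\|,\|\mathbf EV^\top V\|\le s$. Then, with probability at least $1-2Ne^{-L}$, their average is within $\mathcal O(\sqrt{sL/n}+bL/n)$ of its mean in operator norm.

Consider one compression at order $j$, and assume inductively that

$$N\le\max\{D,\ 4L^{76}q^2\}. \tag{2}$$

The hypotheses then give $n\ge L^2R^2\beta/\theta^2$. Define

$$f(x)=Ax^{\otimes j},\qquad m=\mathbf E[\xi\mid\text{draw}],\qquad \Sigma=\mathbf E\,\xi\xi^\top,\qquad M=\mathbf E\,mm^\top=\mathbf E\,\xi\xi'^\top.$$

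Given the draw, $Z$ has mean $f(X)$, and its second moment matrix has norm at most $(\|X\|^2+\nu)^j$. Its covariance has norm at most $(\|X\|^2+\nu)^j-\|X\|^{2j}$, which is at most $2L^2\nu$ when $\|X\|\le1$. In particular,

$$\|m\|^2\le\min\big\{R^2,\ (\|X\|^2+\nu)^j\big\}. \tag{3}$$

*Concentration.* Put $H=\Sigma+\beta I$ and apply Bernstein's inequality to $H^{-1/2}\xi\xi^\top H^{-1/2}$, with $b=s=R^2/\beta$. The average $\hat\Sigma$ in step 1 satisfies

$$\tfrac12(\Sigma-\beta I)\preceq\hat\Sigma\preceq\tfrac12(3\Sigma+\beta I).$$

Hence step 1 keeps at most $\operatorname{tr}\Sigma/\beta$ vectors, and $\|\Pi\Sigma\Pi\|\le5\beta$.

Apply the inequality again with $b=R^2$ and $s=5\beta R^2$. The matrix in step 2 is within $\theta$ of $\Pi M\Pi$. Hence step 2 keeps at most $\operatorname{tr}M/\theta$ vectors, and

$$w^\top Mw\le3\theta\quad\text{for each unit vector } w \text{ orthogonal to all kept vectors.} \tag{4}$$

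These events do not refer to any cluster. With probability at least $1-e^{-L/2}$ they hold in all $L^3$ compressions.

*Dimension.* On light draws $\|X\|^2+\nu\le1-1/L$. Treating heavy and light draws separately and using (3), we get

$$\operatorname{tr}\Sigma\le pR^2+\beta+2NL^2\nu,\qquad \operatorname{tr}M\le pR^2+2\beta(1-1/L)^{j-1}.$$

Since $\nu\le\beta L^{-37}$, the new dimension is at most

$$N/2+L^{37}\big(1+q(1-1/L)^{j-1}\big).$$

After $L$ compressions it is at most $L^{38}\big(1+q(1-1/L)^{j-1}\big)\le2L^{38}q$. Compression never increases the dimension, so (2) is maintained. At order $L^2$ the final dimension is at most $2L^{38}$.

*Survival.* Let $v$ and $X$ lie in the same cluster. By Markov's inequality, $Z$ is truncated with conditional probability at most $2L^{-7}$. Cauchy–Schwarz then gives $\|m-f(X)\|\le L^{-3}$. Also $\|f(X)-f(v)\|\le jL^{-5}\le L^{-3}$. For $w$ as in (4), it follows that

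$$pL^{-22}\big(|\langle w,f(v)\rangle|-2L^{-3}\big)_+^2\le3\theta,$$

so $|\langle w,f(v)\rangle|\le L^{-2}$.

Each compression therefore reduces $\|f(v)\|^2$ by at most $L^{-4}$. In particular $\|A_1v\|^2\ge1-2L^{-3}$, so each tensoring step reduces $\|f(v)\|^2$ by at most $2L^{-3}$. At the end, $\|f(v)\|^2\ge1/2$.

Some coordinate of the final $f(v)$ thus has absolute value at least $L^{-20}$. The corresponding matrix $U$ satisfies $\|UA_1v\|\ge L^{-20}$ and $\|UA_1\|_F=1$. So one of the normalized rows of $UA_1$ has the required property. □

## 7. Mistake bound

**Proof of Lemma 1.** Condition on the past, and consider an estimate of a sum over $s$ pairs. By Bernstein's inequality for Poisson variables, its error is at most $\sigma\sqrt{2Ls}+\sigma^2L$ with probability at least $1-2e^{-L}$. This is at most $\tau(s)$ if $s\ge\sigma^2L$. Otherwise, truncation bounds the error by $s\le\tau(s)$.

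A run of Amplify makes at most $2nL^3$ draws. By a Chernoff bound, each arm appears in them at most $8L^{303}$ times, except with probability $e^{-L}$. Each appearance uses at most $2L^2$ rows. So $L^{306}$ batches suffice for one iteration of Filter, and $L^{333}$ suffice overall. The total size of the batches is Poisson with mean $T/2$, and exceeds $T$ with probability $e^{-\Omega(K)}$.

The numbers of runs, tests and operations are bounded by a polynomial in $K$ and $T$ whose degree does not depend on $C_0$. Lemma 7 and a union bound finish the proof. □

## 8. Analysis of the filter

The next lemma says that a set of arms which the tests have failed to separate cannot contain many distant pairs.

**Lemma 8.** *Consider a call to Filter in round $t$ of a mistake-free execution. Suppose that $i_0\in I\subseteq G_0$, that $|I|\ge a$, and that $I$ has $d_{t+1}$-diameter at most $L$. Let $\alpha\ge1/a$ and $\Delta$ satisfy*

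$$\Delta\ge L^{23},\qquad a\alpha^2\Delta^2\ge D,\qquad a(\alpha\Delta^2)^4\ge1. \tag{5}$$

*Then fewer than $\alpha a^2$ ordered pairs in $I$ have $\|x_i-x_{i'}\|\ge\Delta$.*

**Proof.** Suppose otherwise. By the diameter assumption, no arm of $I$ is ever removed. We show that each iteration destroys a noticeable fraction of the distant pairs in $G$. Note that all distances are at most $\sqrt K/\sigma\le K^{3/2}$.

*Choosing a threshold.* Let $F(r)$ be the fraction of ordered pairs in the current $G$ at distance at least $r$. Since $|G|\le25a$, we have $F(\Delta)\ge\alpha/625$. Put $\Delta_0=L^{23}$. Among the numbers $\Delta(1-1/L)^l$ with integer $l\ge0$, choose $r$ to maximize

$$F(r)\,r^2\min\{1,(r/\Delta_0)^L\}.$$

Comparing with $\Delta$, and with the next grid point below $r$, gives

$$r\ge\frac{\Delta_0}2,\qquad F(r)\ge\frac\alpha{625},\qquad F(r)r^2\ge\frac{\alpha\Delta^2}{625},\qquad F\big((1-1/L)r\big)\le3F(r). \tag{6}$$

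Maximality also gives $F(s)\le2F(r)r^2/s^2$ for $2\Delta_0\le s\le r$. Hence

$$\int_0^r2sF(s)\,ds\le4\Delta_0^2+LF(r)r^2. \tag{7}$$

*Finding a cluster.* Call a pair far if its distance is at least $r$. Split $G$ at its median arm into a stronger and a weaker half, both containing the median. If a far pair lies within one half, then its outer member is far from every arm of the other half, by the chain property. Consequently, at least a tenth of the ordered far pairs go from the stronger half to the weaker half.

At least a $1/L$ fraction of these have distance in $[s,2s)$ for a single $s\ge r$. Their members lie within $2s$ of the median.

Increments along a chain have nonnegative inner products, so squared distances are superadditive. The arms within $2s$ of the median can therefore be cut greedily into $\mathcal O(L^{10})$ consecutive pieces of diameter at most $sL^{-5}/10$. Take the two pieces that are joined by the most of our pairs, and let $\mathcal P$ be the set of those pairs. Then $\mathcal P$ contains an $\Omega(L^{-21})$ fraction of all far pairs.

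*Applying Lemma 7.* Let $\rho\ge r$ be the smallest scale in Algorithm 2 that is at least every distance in $\mathcal P$. Define $p$ by rounding $3F(r)$ up to a power of two and capping at 1. Define $\beta$ in the same way from $4\Delta_0^2/r^2+Lp$. Call a draw heavy if its distance is at least $(1-1/L)r$.

By (6) and (7), the hypotheses on heavy and light draws hold, and $\nu\le2/r^2\le\beta L^{-37}$. The vectors $(x_i-x_{i'})/\rho$ with $(i,i')\in\mathcal P$ form a cluster. Finally, (6) gives $q=\mathcal O\big(L+\Delta_0^2/(\alpha\Delta^2)\big)$. By (5) and $\alpha\ge1/a$,

$$q^4=\mathcal O(\Delta_0^8a),\qquad \frac qp=\mathcal O(\Delta_0^2a),\qquad \frac{D\nu}{p^2}=\mathcal O\Big(\frac D{\alpha^2\Delta^2}\Big)=\mathcal O(a).$$

So $n\ge aL^{300}$ is large enough. For each $(i,i')\in\mathcal P$, some output $u$ satisfies $\langle|u|,v\rangle\ge L^{-20}\rho\ge L^3/2$, where $v=x_i-x_{i'}\ge0$.

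*Progress.* Let $u_1\ge\dots\ge u_D\ge u_{D+1}=0$ be the sorted entries of $|u|$. Then $|u|$ is a combination of the indicators of its top $l$ coordinates, with weights $u_l-u_{l+1}$. By Cauchy–Schwarz,

$$\sum_l(u_l-u_{l+1})\sqrt l=\sum_lu_l\big(\sqrt l-\sqrt{l-1}\big)\le\sqrt L.$$

So for some $l$, the sum of $v$ over those coordinates is at least $L^{5/2}\sqrt l/2$. The corresponding test $S$ has

$$P_i(S)-P_{i'}(S)\ge\tfrac12L^{5/2}\sigma\sqrt{|S|}>2(L+4)\,\tau(|S|).$$

Hence $i$ and $i'$ cannot both remain in $G$.

Each iteration thus multiplies the number of pairs at distance at least $r$ by at most $1-L^{-22}$, for one of at most $L^2$ fixed thresholds $r\in[\Delta_0/2,\Delta]$. These counts never increase, and they stay between 1 and $K^2$. This cannot continue for $L^{25}$ iterations. □

## 9. Ranking bound

We now prove Lemma 2. We cover the loss by rectangles, reduce each rectangle to a simple witness, and count the witnesses using Lemma 8.

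### 9.1. Stable intervals

Let $R_t=8(t^*-t)+4$, and consider the balls

$$\mathcal B_t(i)=\{j:d_t(i,j)\le R_t\}.$$

They are intervals that shrink as $t$ grows. By Lemma 4 they all contain $\pi(i)$.

For a power of two $a$, say that $i$ has **type** $(t,a)$ if

$$|\mathcal B_t(i)|\le2|\mathcal B_{t+1}(i)|\qquad\text{and}\qquad a\le|\mathcal B_{t+1}(i)|<2a.$$

The first condition fails in at most $\log_2K$ rounds. So any two arms have types $(t,a)$ and $(t,b)$ with a common $t$.

For each multiple of $a$, take the union of the balls $\mathcal B_{t+1}(i)$ that contain it, over all $i$ of type $(t,a)$. Let $\mathcal I_{t,a}$ be the family of nonempty unions. It has three properties.

1. There are at most $K/a$ intervals, each of size in $[a,4a)$, and each arm lies in at most four of them.
2. For each $i$ of type $(t,a)$, some interval contains both $i$ and $\pi(i)$.
3. Each interval has $d_{t+1}$-diameter at most $4R_{t+1}\le L$, and its arms are $a$-sharp in round $t$.

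To check sharpness, let $j\in\mathcal B_{t+1}(i)$ and $d_t(j,j')\le8$. Then both $j$ and $j'$ lie in $\mathcal B_t(i)$, which has fewer than $4a$ elements.

The **center** of an interval $I$ is its $\lceil|I|/2\rceil$-th arm. Let $\mu_{IJ}$ be the entry of $P$ at the centers of $I$ and $J$. Since $\pi$ is injective, property 2 gives

$$\mathrm{loss}(\pi)\le4\sum_{t,a,b}\ \sum_{I\in\mathcal I_{t,a},\,J\in\mathcal I_{t,b}}\ \sum_{(i,j)\in I\times J}(P_{ij}-\mu_{IJ})^2. \tag{8}$$

### 9.2. Witnesses

The **landmarks** of an interval are its center and the arms whose index from either end is a power of two.

An **$h$-witness** in $I\times J$ is a triple $(k,C,y)$. Here $k$ is a power of two, $C\subseteq J$ is an interval containing a landmark of $J$, and $y$ is a multiple of $h$. We require that $k/|I|\le4|C|/|J|$, and that the $k$-th strongest arm $i^+$ and the $k$-th weakest arm $i^-$ of $I$ satisfy

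$$P_{i^+j}\ge y+h,\qquad P_{i^-j}\le y\qquad\text{for all } j\in C. \tag{9}$$

The **area** of the witness is $k|C|$.

**Lemma 9.** *Suppose $s>0$ entries of $I\times J$ are at least $\mu_{IJ}+4h$. Then $I\times J$ or $J\times I$ has an $h$-witness of area at least $s/(16L)$. The same holds for entries at most $\mu_{IJ}-4h$.*

**Proof.** The two statements are symmetric, so we prove the first. Write $\mu=\mu_{IJ}$. Call the corner where $P$ is largest high, and the opposite corner low.

The entries in question form a staircase at the high corner. If its row lengths are $\ell_1\ge\ell_2\ge\cdots$, then $\max_x x\ell_x\ge s/L$. So it contains a corner rectangle $X\times Y$ of area at least $s/L$. Since $P_{ji}=1-P_{ij}$, rows and columns play symmetric roles, and we may assume $|X|/|I|\le|Y|/|J|$.

Let $X'$ and $Y'$ run from the centers of $I$ and $J$ to their low ends. Then $P\le\mu$ on $X'\times Y'$. Let $z$ be the middle entry of $X'\times Y$, taken in column $\lceil|Y|/2\rceil$ from the high end.

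*Case 1: $z\le\mu+2h$.* The quadrant of $X'\times Y$ on the low side of $z$ has entries at most $\mu+2h$. Let $C$ be its set of columns. Then $|C|\ge|Y|/2$, and $C$ contains a landmark. The quadrant occupies at least $|I|/4$ rows at the low end of $I$. Let $k$ be the smaller of this number of rows and $|X|$, so that $k\ge|X|/4$. On $C$, the $k$ rows at the high end have entries at least $\mu+4h$. Also $k/|I|\le2|C|/|J|$.

*Case 2: $z>\mu+2h$.* The quadrant on the high side of $z$ has entries above $\mu+2h$. Let $C$ be its set of rows. Then $|C|\ge|I|/4$, and $C$ contains the center of $I$. Let $k=\lceil|Y|/2\rceil$. On $C$, the $k$ columns at the high end have entries above $\mu+2h$, and the $k$ at the low end have entries at most $\mu$. Also $k/|J|\le4|C|/|I|$. We transpose this configuration into $J\times I$.

In both cases $k|C|\ge|X||Y|/8$, and the gap of length $2h$ contains an interval $[y,y+h]$ with $y$ a multiple of $h$. Round $k$ down to a power of two. □

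### 9.3. Counting witnesses

Fix $t,a,b,h,k$. For $I\in\mathcal I_{t,a}$ and a level $y$, consider all witnesses $(k,C,y)$ in the rectangles $I\times J$ with $J\in\mathcal I_{t,b}$. If there are any, the smallest interval containing their sets $C$ is a **strip** of $I$.

By SST, (9) holds on the whole strip. A strip has $b$-sharp endpoints, contains a landmark, and has length at least $kb/(16a)$. Each $I$ has at most $1/h$ strips.

Each column $j$ lies in at most $4/h$ strips in total. Indeed, for a given $y$, the interval $I$ must contain the last arm $i$ with $P_{ij}\ge y+h$.

Fix also a power of two $c$, and put $\omega=\max\{b,c\}$. Let $N_I$ be the number of strips of $I$ with length in $[c,2c)$, and set

$$E_I=N_I\,kch^2.$$

Choose $g$ such that $W^a_g$ meets $I$. By Lemma 5, $g$ is clean and $I\subseteq G_0$. Let $D_I$ be the number of clean $l$ with $e(g,l)\ge h/2$.

**Lemma 10.** *With $\Gamma=\Lambda^{1/3}L^{47}$,*

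$$E_I\le\Gamma\bar\sigma\,\big(a+hN_I\omega+hD_I\min\{a,\omega\}\big).$$

**Proof.** Suppose not, and put $\alpha=k/a$ and $\varphi=c/\omega\le1$. By (9), $k\le|I|/2$, so $\alpha<2$. Together with the lower bound on strip lengths, this gives $\alpha\le32\varphi$. Comparing $E_I$ with each of the first two terms, and using $N_I\le1/h$, we obtain

$$\alpha\varphi h\min\{a,\omega\}\ge\Gamma\bar\sigma. \tag{10}$$

*The strips are found.* By (10), $h\sqrt{a\omega}\ge\Gamma\sigma/2$, so envelopes are estimated to within $h/4$. The family $\mathcal W$ built for $(a,\omega,h,g)$ therefore has $D\le D_I$ blocks. It contains every clean block with envelope at least $h$.

By Lemma 5, each of our strips meets at most 25 blocks. Assign it a block containing at least $c/25$ of its columns. By Lemma 5 and (9), this block is clean and has envelope at least $h$, so it belongs to $\mathcal W$.

Distinct strips of $I$ have distinct levels, so their contributions to $P_{i^+j}-P_{i^-j}$ add. Hence

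$$\|x_{i^+}-x_{i^-}\|^2\ge\frac{N_Ic^2h^2}{625\,\sigma^2\omega}=4\Delta^2,\qquad\text{where}\quad\Delta^2=\frac{E_I\varphi}{2500\,k\sigma^2}.$$

One of $x_{i^+}$ and $x_{i^-}$ is at distance at least $\Delta$ from the vector of the center of $I$. By the chain property, $k$ arms of $I$ are then at distance at least $\Delta$ from half of $I$. This gives at least $\alpha a^2$ ordered pairs. To contradict Lemma 8, with any incumbent in $I$, it remains to check (5).

*The first two conditions.* Since $E_I\ge\Gamma\sigma^2a$,

$$\Delta^2\ge\frac{\Gamma\varphi}{2500\,\alpha}\ge L^{46}. \tag{11}$$

Comparing $E_I$ with the third term and using (10),

$$a\alpha^2\Delta^2=\frac{\alpha\varphi E_I}{2500\,\sigma^2}\ge\frac{\Gamma^2\bar\sigma^2}{2500\,\sigma^2}D_I\ge D.$$

*The third condition.* This is the only place where we use (1). Let $I=[i_1,i_2]$, and let $j$ be a column of a strip. For every $i\in I$,

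$$h\le P_{i_1j}-P_{i_2j}\le\Lambda(\epsilon_{i_1,i}+\epsilon_{i,i_2})=\Lambda(P_{i_1i}-P_{i_2i}).$$

Sum over $i\in I$. Since $G_0\supseteq I$ is tested in round $t$, and $I$ has $d_{t+1}$-diameter at most $L$,

$$ah\le\Lambda L\,\tau(25a)=15\Lambda L^{3/2}\sigma\sqrt a.$$

Substituting into (10) gives

$$32\varphi^2\ge\alpha\varphi\ge\frac{\Gamma}{15\Lambda L^{3/2}\sqrt a}.$$

Now (11) yields

$$(\alpha\Delta^2)^2\ge\frac{\Gamma^2\varphi^2}{2500^2}=\Omega\Big(\frac{\Gamma^3}{\Lambda L^{3/2}\sqrt a}\Big)\ge\frac1{\sqrt a}.$$

So all of (5) holds, which contradicts Lemma 8. □

**Proof of Lemma 2.** We sum the three terms of Lemma 10 over $I\in\mathcal I_{t,a}$.

- The first gives $\sum_Ia\le K$.
- For the second, recall that each column lies in at most $4/h$ strips. If $c\ge b$, this gives $\sum_IhN_I\omega\le4K$. If $c<b$, apply it to the $\mathcal O(LK/b)$ landmarks to get $\sum_IhN_I\omega=\mathcal O(LK)$.
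- For the third, each $g$ serves at most 100 intervals, by property 1 and $|G_0|\le25a$. Lemma 6 then gives $\sum_IhD_I\min\{a,\omega\}=\mathcal O(K)$.

Thus $\sum_IE_I=\mathcal O(\Gamma LK\bar\sigma)$.

Return to (8). Deviations below $4/K$ contribute $\mathcal O(1)=\mathcal O(K\sigma)$ for each $(t,a,b)$. Every other deviation lies in $[4h,8h)$ for a power of two $h\ge1/K$. By Lemma 9, their contribution from one rectangle at one value of $h$ is $\mathcal O(Lh^2)$ times the area of at most two witnesses.

Each witness lies in a strip, and each column belongs to at most four intervals $J$. So the total contribution is $\mathcal O(L)$ times the sum of $E_I$ over all $I$ and all $t,a,b,h,k,c$. There are at most $L^6$ choices of these six parameters. Hence $\mathrm{loss}(\pi)=\mathcal O(\Gamma L^8K\bar\sigma)$. □

## 10. Smoothing

Define $Q$ by $Q_{\pi(i)\pi(j)}=P_{ij}$, so that $\|Q-P\|_F^2=\mathrm{loss}(\pi)$. The last step of Algorithm 1 estimates the sum of $Q$ over every dyadic square. From these it computes the coefficients of $Q$ in the orthonormal two-dimensional Haar basis. It discards those smaller than $2\zeta$ in absolute value, where $\zeta=6\sigma\sqrt L$. It then inverts the transform, clips to $[0,1]$, and undoes $\pi$.

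**Proof of Lemma 3.** A Haar coefficient on a square of side $2s$ is a signed sum of four quadrant sums, divided by $2s$. It is therefore estimated to within $\zeta$, as is the constant coefficient. Let $Q_\iota$ and $P_\iota$ denote corresponding coefficients of $Q$ and $P$. After thresholding, the squared error in $Q_\iota$ is at most

$$9\min\{Q_\iota^2,\zeta^2\}\le18(Q_\iota-P_\iota)^2+18\zeta|P_\iota|.$$

On a square of side $2s$, $|P_\iota|$ is at most $s$ times the range of $P$ on that square. By SST, these ranges sum to at most 1 along each antidiagonal of squares, and there are fewer than $K/s$ antidiagonals. Hence $\sum_\iota|P_\iota|=\mathcal O(KL)$. Parseval's identity completes the proof. □

## 11. Lower bounds

The rate $\psi$ is familiar from the SST literature [13,9]. We check that it remains a lower bound when STI is imposed.

**Proof of Theorem 2.** We use Assouad's lemma [15] in the following form. Suppose a family of matrices is indexed by bits. Each bit alone determines which of two values, $\delta$ apart, is taken on its own set of entries, and these disjoint sets cover a constant fraction of the matrix. If flipping any bit changes the law of the data by KL-divergence at most 1, then the minimax risk is $\Omega(\delta^2)$.

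First, let $\epsilon_{i,j}=\delta(z_i-z_j)$, where $z_i$ is a free bit for half of the arms and zero for the rest. Both axioms hold. For $\delta\le1/4$, a flip has divergence $\mathcal O(T\delta^2/K)$. This gives risk $\Omega(\min\{1,K/T\})$.

Second, split the arms into $m=\min\{K,\lceil T^{1/4}\rceil+1\}$ nearly equal groups, with ties inside each group. Give group $x$ the margin $\delta(y-x+1+z_{xy})$ over group $y>x$, where the $z_{xy}$ are free bits. Both axioms hold for every choice of bits. If $\delta(m+1)\le1/4$, a flip has divergence $\mathcal O(T\delta^2/m^2)$. Taking $\delta$ to be a small multiple of $\min\{1/m,\ m/\sqrt T\}$ gives risk $\Omega(\min\{T^{-1/2},K^2/T\})$.

The larger of the two bounds is $\Omega(\psi(K,T))$. □

## 12. Discussion of related work

Yue et al. note that their regret analysis tolerates the relaxed inequality

$$\epsilon_{i,k}\le\lambda(\epsilon_{i,j}+\epsilon_{j,k})$$

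for any fixed $\lambda>1$. For estimation, this relaxation restores the full difficulty of the SST problem.

**Proposition 1.** *Fix $\lambda>1$. Suppose a polynomial-time estimator has risk $\psi(K,T)\log^{\mathcal O(1)}K$ on all SST matrices satisfying the relaxed inequality. Then such an estimator exists for all SST matrices.*

**Proof.** Given an SST matrix $P$, take two copies of the arms, with ties inside each copy. Let arm $i$ of the first copy beat arm $j$ of the second with probability $3/4+\kappa(P_{ij}-1/2)$. The new matrix satisfies SST. For a small constant $\kappa=\kappa(\lambda)>0$, all its nonzero margins are within a factor $\lambda$ of each other, so the relaxed inequality holds.

A uniform duel in the new instance can be simulated from one uniform duel of $P$ and independent coins. Reading $P$ off the estimated matrix multiplies the risk by at most $4/\kappa^2$. □

So, if the conjectured gap for SST exists, $\lambda=1$ is exactly the threshold for efficient minimax estimation in this family of models.

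## 13. Conclusion

Under the two axioms of the dueling bandits model, all win probabilities can be estimated from uniformly random duels in polynomial time, at the minimax rate up to logarithmic factors. For $T\le K^2$ this is the rate of the Bradley–Terry model. Three questions remain. The first is whether a practical algorithm can do the same. The second is whether the result holds when no pair may be compared twice, since our sample splitting relies on independent batches. The third is whether the factor $\Lambda^{1/3}$ can be improved.
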